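\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumerate}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\cgst}{\textsc{congest}\xspace}
\newcommand{\local}{\textsc{local}\xspace}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\opt}{\mathrm{OPT}_k}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\poly}{poly}

\title{Tight Superlinear Bounds for Near-Optimal\\ Distributed $k$-Center Clustering with Few Centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the distributed $k$-center problem, an $n$-node network chooses $k$ of its nodes so as to minimize the largest distance from a node to a chosen one. Biabani and Paz gave a $2$-approximation in $O(kD)$ rounds of the \cgst model, where $D$ is the diameter, and showed that ratios below $4/3$ need $\tilde\Omega(n/k^2)$ rounds.

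We determine the time needed to get close to the optimal radius $\opt$ when the algorithm may open $\rho k$ centers and may make an additive error. Our bounds are for randomized \cgst algorithms on unweighted graphs, and are tight up to $n^{o(1)}$ factors. They hold for every constant $\rho\ge1$ and all $k_0(\rho)\le k\le n^{o(1)}$, where $k_0(\rho)$ is a constant and $k_0(1)=2$.

For $\rho<2$, the exponent of $n$ in the round complexity is $2$ for error at most $1$, $3/2$ for error $2$ or $3$, and $4/3$ for every larger constant error. For $\rho\ge 2$, it is $1+1/\lfloor\rho\rfloor$ for error at most $1$ and $1+1/(2\lfloor\rho\rfloor)$ for every larger constant error. For error $c\cdot\opt^{\theta}$, with $0<\theta<1$ and $c$ a large enough constant, it is
\[
1+\frac{1}{\max\{2^j\lfloor\rho\rfloor,\;2^{j+1}-1\}},\qquad\text{where } j=\Big\lfloor\frac1{1-\theta}\Big\rfloor .
\]
So all these relaxations need polynomially more than $n$ rounds, even at constant diameter.

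\medskip\noindent\textbf{keywords:} $k$-Center clustering; Bi-criteria approximation; Distributed lower bounds; Emulators
\end{abstract}

\section{Introduction}

\subsection{Near-Optimal Distributed $k$-Center}

Suppose that a network has to place $k$ servers on its own nodes so that the largest distance from a node to a server is small. Biabani and Paz~\cite{BP24} began the study of this form of $k$-center, in which one graph is both the metric and the communication network. In the \cgst model they gave a $2$-approximation in $O(kD)$ rounds, and an $\Omega(n/(k^2\log^2n))$ lower bound for ratios below $4/3$. In the \local model they also considered \emph{bi-criteria} algorithms, which may open more than $k$ centers and are compared with the best solution that has $k$.

Their work leaves open the price of an accurate solution in the \cgst model. Their lower bound is derived from the case $k=1$, which can be solved exactly in $O(n)$ rounds by computing all distances~\cite{HW12}. For $k\ge2$, knowing the distances is not enough: each node holds one row of the distance matrix, and the quality of a set of centers depends on several rows together. Collecting the graph at one node takes $O(n^2)$ rounds.

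It is natural to hope that a little slack brings the time down to near-linear. One could accept a radius of $\opt+10$, or of $\opt+O(\sqrt{\opt})$, or open ten times as many servers. We show that none of these suffices, even in combination, and we determine how much each of them saves.

\subsection{Our Results and Techniques}

Let $\rho\ge1$ and let $f$ be a nondecreasing function. A \emph{$(\rho,f)$-solution} is a set of at most $\rho k$ centers such that every node is within distance $\opt+f(\opt)$ of a center. All input graphs are connected, undirected and unweighted.

\begin{theorem}\label{thm:main}
For every constant $\rho\ge1$ there is a constant $k_0(\rho)$, with $k_0(1)=2$, such that the following holds for $k_0(\rho)\le k\le n^{o(1)}$. For each error function $f$ in Table~\ref{tab:main}, the randomized round complexity of finding a $(\rho,f)$-solution in the \cgst model is $n^{e\pm o(1)}$, where $e$ is the exponent in the table. The lower bounds hold on graphs of constant diameter.
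\end{theorem}

\begin{table}[ht]
\centering
\caption{The exponent $e$ of the round complexity. Here $C=\lfloor\rho\rfloor$. In the last row, $0<\theta<1$ is fixed, $j=\lfloor 1/(1-\theta)\rfloor$, and $c\ge10^j$ is any constant.}
\label{tab:main}
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}\hline
Error $f(d)$ & $1\le\rho<2$ & $\rho\ge2$\\ \hline
$0$, $1$, or $\epsilon d$ with $0<\epsilon<1/5$ & $2$ & $1+1/C$\\
$2$ or $3$ & $3/2$ & $1+1/(2C)$\\
any constant $\ge4$ & $4/3$ & $1+1/(2C)$\\
$c\cdot d^{\theta}$ & $1+1/(2^{j+1}-1)$ & $1+1/(2^jC)$\\ \hline
\end{tabular}
\end{table}

Already for two centers, the exponent passes through $2,\frac32,\frac43,\frac87,\frac{16}{15},\ldots$ as the error grows. These are the exponents of the space needed to store \emph{all} distances of a graph with the same error~\cite{TZ06,AB17,ABP18}. In this sense, choosing two good centers is as hard as sending a description of the whole metric over one link.

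The lower bound also applies to distance-$r$ domination, which asks for a smallest set of nodes that has every node within distance $r$.

\begin{corollary}\label{cor:dom}
For every fixed integer $r\ge10$ and every constant $\rho\ge1$, a randomized \cgst algorithm that finds a $\rho$-approximate minimum distance-$r$ dominating set needs $n^{1+1/\lfloor\rho\rfloor-o(1)}$ rounds.
\end{corollary}

To our knowledge, no superlinear lower bound was known for this problem for any ratio $\rho>1$.

\subsubsection*{The Algorithms}
The algorithms, given in Section~\ref{sec:alg}, combine two known tools. A leader repeatedly samples about $kn^{1/C}$ uncovered nodes and opens $k$ centers that cover the sample, as in streaming algorithms for set cover~\cite{DIMV14,HIMV16}. To choose these centers, it needs only approximate distances to the sample. It obtains them from a Thorup--Zwick emulator~\cite{TZ06} whose top level is joined only to the sample.

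\subsubsection*{The Lower Bounds}
Our main contribution is to show that this combination is optimal in both parameters at once. We reduce from set disjointness. The elements of the sets are pairs $(x,y)$, and a good set of centers has to name a pair that is common to all the sets. There are three difficulties.

First, a set must be stored in a small graph so that it can be read from distances despite a large error. The graphs of Abboud, Bodwin and Pettie~\cite{ABP18} do so for a fixed collection of pairs. In our problem, however, the algorithm chooses the pair, and it may choose one outside the collection. In Section~\ref{sec:switch} we build companion graphs of the same size in which all pairs outside the collection are far apart. Membership in the set becomes a conjunction of distance conditions.

Second, every auxiliary node of the construction must be covered, and may itself be chosen as a center. Section~\ref{sec:graph} handles this by a general transformation that keeps the cut small.

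Third, an algorithm with extra centers can satisfy different conditions with different centers. In fact, a reduction with two players cannot give a superlinear bound for $\rho\ge2$ (see the end of Section~\ref{sec:exponents}). In Section~\ref{sec:multi} we use many players, and add many groups of centers whose only purpose is to name $x$ or $y$. By averaging, some groups name only a few values. We then force every player to satisfy all its conditions on a single pair made of these values, so two players must share a pair.

\section{Preliminaries}

\subsection{The $k$-Center Problem}
Let $G=(V,E)$ have $n$ nodes and diameter $D$, and let $\dist$ denote its shortest-path distance. For $S\subseteq V$ we write $\dist(v,S)=\min_{s\in S}\dist(v,s)$, which is infinite if $S$ is empty, and $\cost(S)=\max_{v\in V}\dist(v,S)$. The value $\opt$ is the least cost of a set of at most $k$ nodes.

Throughout, $\rho\ge1$ is a constant, $C=\lfloor\rho\rfloor$, and $b=\lfloor\rho k\rfloor$ is the number of centers that the algorithm may open. We write $[t]=\{1,\ldots,t\}$. The notation $\tilde O$ and $\tilde\Omega$ hides factors polylogarithmic in $n$.

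\subsection{Computational Model}
In the \cgst model~\cite{Peleg00}, the nodes have distinct $O(\log n)$-bit identifiers and work in synchronous rounds. In a round, each edge carries $O(\log n)$ bits in each direction. Local computation is free. A node starts with $n$, $k$ and its incident edges, and has to decide whether it is a center. Our algorithms succeed with high probability, and our lower bounds hold for success probability $2/3$.

We use two standard facts. Over a BFS tree, a leader can collect or broadcast $K$ messages in $O(K+D)$ rounds~\cite{Peleg00}. In $O(n)$ rounds, every node can learn its distance to every other node~\cite{HW12}.

\subsection{Communication Complexity}
In \emph{promise disjointness}, each of $m$ players holds a subset $Q_p$ of a universe $P$, and the players communicate on a shared blackboard. They are promised that either all the sets have a common element or the sets are pairwise disjoint, and must decide which. For every constant $m\ge2$, a randomized protocol with success probability $2/3$ needs $\Omega(|P|)$ bits~\cite{CKS03}. Efron, Grossman and Khoury~\cite{EGK20} introduced this problem as a tool for \cgst lower bounds.

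\subsection{Related Work}

\subsubsection{Centers and Domination in the \cgst Model}
The lower bound of~\cite{BP24} builds on the radius lower bound of Abboud, Censor-Hillel, Khoury and Paz~\cite{ACKP21}, whose bit gadget we also use. Bachrach et al.~\cite{BCDELP19} proved that deciding whether there is a dominating set of a given size $k=\Theta(\log n)$ takes $\tilde\Omega(n^2)$ rounds. For this $k$ and $\rho=1$, their result already gives the exponent $2$ for exact $k$-center, and for purely multiplicative ratios below $2$. It does not apply when additive error or extra centers are allowed. They also gave a near-linear lower bound for logarithmic approximations of node-weighted distance-$r$ domination.

\subsubsection{$k$-Center and Set Cover in Related Models}
Jin, Kirkpatrick, Vassilevska Williams and Wein~\cite{JKVW25} studied $k$-center with mixed multiplicative and additive error in the centralized setting. Their conditional lower bounds turn set cover instances into graphs by adding a hub and pendant paths, and Section~\ref{sec:graph} uses the same two devices.

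Assadi~\cite{Assadi17} showed that an $\alpha$-approximation of set cover with $M$ sets and $n$ elements needs $\tilde\Omega(Mn^{1/\alpha})$ space in multi-pass streams, and that this is essentially tight. The first row of Table~\ref{tab:main} has the same form. His reduction does not carry over to networks, because both players hold arbitrary sets over the same elements, which creates a large cut. Our use of random maps to defeat short lists of centers is in the spirit of Nisan's covering lower bound~\cite{Nisan02}.

\subsubsection{Compressing Distances}
The distances of a graph can be stored in $\tilde O(n^{3/2})$ bits with error $2$~\cite{ACIM99}, in $\tilde O(n^{4/3})$ bits with error $4$~\cite{DHZ00}, and in $\tilde O(n^{1+1/(2^{j+1}-1)})$ bits with error $O(d^{1-1/j})$ at distance $d$~\cite{TZ06}. Abboud and Bodwin~\cite{AB17} proved that the exponent $4/3$ is optimal for constant error, and Abboud, Bodwin and Pettie~\cite{ABP18} extended this to all $j$. Additive and near-additive spanners can be built quickly in the \cgst model~\cite{CKPY16,EM19}, but the output then remains spread over the network.

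\section{Near-Optimal Solutions in the \cgst Model}\label{sec:alg}

In this section a leader collects a sparse weighted graph whose distances approximate those of $G$, and chooses the centers locally. Every edge $\{u,v\}$ of such a graph has weight $\dist(u,v)$, so its distances are never smaller than those of $G$.

Fix an integer $j\ge0$ and a number $\lambda\ge1$ with $\lambda^{2^j-1}\le n$. Let $A_0=V$. For $0\le i<j$, obtain $A_{i+1}$ by keeping each node of $A_i$ independently with probability $\lambda^{-2^i}$. Define a graph $H$ on $V$ as follows. For $0\le i<j$, join each $v\in A_i$ to all $u\in A_i$ with $\dist(v,u)<\dist(v,A_{i+1})$, and to one nearest node of $A_{i+1}$ if there is one.

The expected size of $A_i$ is $n\lambda^{1-2^i}\ge1$, so $|A_i|=\tilde O(n\lambda^{1-2^i})$ with high probability. A node of $A_i$ chooses more than $3\lambda^{2^i}\ln n+1$ edges at level $i$ only if none of its $3\lambda^{2^i}\ln n$ nearest nodes in $A_i$ is kept, which has probability at most $n^{-3}$. Hence $H$ has $\tilde O(n\lambda)$ edges with high probability.

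Let $\err_0(d)=0$, $\err_1(d)=2$, and $\err_j(d)=10^jd^{1-1/j}$ for $j\ge2$. The next lemma follows the analysis of Thorup and Zwick~\cite{TZ06}. We include a proof because we need its first variant.

\begin{lemma}\label{lem:emulator}
Let $u,v$ be nodes at distance $d\ge1$, and let $H'\supseteq H$.
\begin{enumerate}[(a)]
\item If $H'$ joins $v$ to all nodes of $A_j$, then $\dist_{H'}(u,v)\le d+\err_j(d)$.
\item If $H'$ joins all pairs of nodes of $A_j$, then the same holds with $\err_1$ replaced by $4$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$ the edge $\{u,v\}$ is in $H'$, so assume $j\ge1$. Let $L=\lceil d^{1/j}\rceil$, $e_i=(5^i-1)L^{i-1}$ and $r_{i+1}=L^i+e_i$. Then $e_0=0$, $r_1=1$, and $Le_{i-1}+4r_i\le e_i$ for $i\ge1$. We claim that for $0\le i<j$ and all $x,y$ with $\dist(x,y)\le L^i$,
\begin{equation}\label{eq:tz}
\dist_H(x,y)\le\dist(x,y)+e_i\qquad\text{or}\qquad \dist_H(x,A_{i+1})\le r_{i+1}.
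\end{equation}
For $i=0$, either $\dist(x,A_1)\le1$ or $H$ contains all edges of $G$ at $x$, and the claim follows.

For $i\ge1$, cut a shortest path from $x$ to $y$ into at most $L$ segments of length at most $L^{i-1}$. Call a segment good if its endpoints satisfy the first alternative for $i-1$. If all segments are good, the total error is at most $Le_{i-1}\le e_i$. Otherwise, let $x'$ be the start of the first bad segment and $y'$ the end of the last one. By induction there are $a,a'\in A_i$ with $\dist_H(x',a)\le r_i$ and $\dist_H(y',a')\le r_i$, and so $\dist(a,a')\le\dist(x',y')+2r_i$.

If $a=a'$ or $\{a,a'\}\in H$, the route through $x',a,a',y'$ has error at most $Le_{i-1}+4r_i\le e_i$. If not, then $\dist_H(a,A_{i+1})\le\dist(a,a')$, and
\[
\dist_H(x,A_{i+1})\le\dist(x,y')+Le_{i-1}+3r_i\le r_{i+1}.
\]
This proves~\eqref{eq:tz}.

Now repeat the argument with $i=j$ and $(x,y)=(u,v)$. In case (b), the nodes $a$ and $a'$ are equal or adjacent in $H'$, so the error is at most $e_j$. In case (a), we go from $a$ directly to $v$, with error at most $Le_{j-1}+2r_j\le e_j$. For $j=1$ these two errors are $4$ and $2$. In general, $L\le2d^{1/j}$ gives $e_j\le10^jd^{1-1/j}$.
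\end{proof}

Algorithm~\ref{alg:main} uses this lemma in $C$ phases. Each phase opens at most $k$ centers and reduces the bound on the number of uncovered nodes by a factor of $n^{1/C}$.

\begin{algorithm}[ht]
\caption{At most $Ck$ centers with error $\err_j$}\label{alg:main}
\begin{algorithmic}[1]
\State Compute all distances. Sample $A_1,\ldots,A_j$ with $\lambda=n^{1/(2^jC)}$ and broadcast them
\State Send $H$ to the leader, and set $U\gets V$
\For{$i=1,\ldots,C$}
  \State Form $W$ by sampling each node of $U$ with probability $\min\{1,(k+3)n^{i/C-1}\ln n\}$
  \State Send $W$ and the distances between $W$ and $A_j$ to the leader
  \State The leader adds these distances to $H$ as edges, obtaining $H'$
  \State The leader finds $S_i$ with $1\le|S_i|\le k$ minimizing $R_i=\max_{w\in W}\dist_{H'}(w,S_i)$ ($0$ if $W=\emptyset$)
  \State Broadcast $S_i$ and $R_i$, and set $U\gets\{v\in U:\dist(v,S_i)>R_i\}$
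\EndFor
\State Output $S_1\cup\cdots\cup S_C$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Fix integers $j\ge0$ and $C\ge1$. For every $k<n$, there are randomized \cgst algorithms that find, with high probability,
\begin{enumerate}[(a)]
\item a $(C,\err_j)$-solution in $\tilde O(kn^{1+1/(2^jC)})$ rounds;
\item a $(1,\err_j)$-solution, with $\err_1$ replaced by $4$, in $\tilde O(n^{1+1/(2^{j+1}-1)})$ rounds.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) we use Algorithm~\ref{alg:main}. Applying Lemma~\ref{lem:emulator}(a) to each $w\in W$ and its nearest optimal center gives $R_i\le\opt+\err_j(\opt)$.

Consider phase $i$, a nonempty set $S$ of at most $k$ nodes, and an integer $0\le r<n$. If at least $n^{1-i/C}$ nodes of $U$ are at distance more than $r$ from $S$, then $W$ misses all of them with probability at most $n^{-k-3}$. There are at most $n^{k+1}$ pairs $(S,r)$, and all of $W$ is within distance $R_i$ of $S_i$. So with probability at least $1-n^{-2}$, we have $|U|<n^{1-i/C}$ after phase $i$. In particular, $U$ is empty after phase $C$, and the output has the required cost.

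The bound on $|U|$ also gives $|W|=\tilde O(kn^{1/C})$ in every phase, with high probability. Since $n^{1/C}=\lambda^{2^j}$, we have $|W|\cdot|A_j|=\tilde O(kn\lambda)$. Each edge sent to the leader is known to one of its endpoints, so the algorithm takes $\tilde O(kn\lambda)$ rounds.

For (b), take $\lambda=n^{1/(2^{j+1}-1)}$, so that $|A_j|^2=\tilde O(n\lambda)$. The leader collects $H$ and the distances within $A_j$, and solves $k$-center optimally in the resulting graph. Lemma~\ref{lem:emulator}(b) bounds the cost.
\end{proof}

For constant $k$, the local computation in both algorithms takes polynomial time.

\section{Storing a Set in the Distances of a Graph}\label{sec:switch}

We now build the graphs in which the players will store their inputs.

A \emph{board} of depth $h$ is a graph whose nodes are arranged in levels $0,\ldots,h$, from top to bottom, with edges only between consecutive levels. The nodes of level $0$ are its \emph{inputs}, and those of level $h$ are its \emph{outputs}. The \emph{excess} of an input--output pair is its distance minus $h$, and may be infinite. A path from an input to an output with $s$ upward steps has length $h+2s$, so a nonzero excess is at least $2$.

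We can \emph{prolong} a board to any larger depth by attaching a path to each output, and this changes no excess. Subdividing every edge into $s$ edges multiplies the depth and every excess by $s$.

A \emph{switch} with \emph{gap} $z$ has a set $X$ of \emph{rows}, a set $Y$ of \emph{columns}, and a \emph{universe} $P\subseteq X\times Y$. It assigns to every $Q\subseteq P$ boards $F_1(Q),\ldots,F_q(Q)$ of a common depth, with inputs $X$ and outputs $Y$. Their nodes and levels do not depend on $Q$, and they satisfy two conditions:
\begin{itemize}
\item every pair in $Q$ has excess $0$ in all the boards;
\item every pair in $(X\times Y)\setminus Q$ has excess at least $z$ in some board.
\end{itemize}
Note that the second condition includes the pairs outside $P$.

We want a large universe and few nodes. We use the following extension of Behrend's construction~\cite{Behrend46}; see~\cite{AB17} and~\cite[Section~2]{ABP18}. For fixed $\ell$ and $M\to\infty$, there is a set $U\subseteq\{1,\ldots,\lfloor M/\ell\rfloor\}$ of size $M^{1-o(1)}$ in which
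\begin{equation}\label{eq:behrend}
u_1+\cdots+u_\ell=\ell u\quad\text{implies}\quad u_1=\cdots=u_\ell=u.
\end{equation}
Both sides of the equation lie in $[M]$, so the implication also holds for equality modulo $M$.

The first board in the next lemma is a variant of the recursive graph of~\cite{ABP18}, and handles the pairs in $P$. The second board handles the pairs outside $P$. It does not depend on $Q$, and it is sparse enough that all its edges can be subdivided.

\begin{lemma}\label{lem:switch}
Fix integers $j\ge0$ and $\ell\ge1$. For every large $t$ there is a switch with $t$ rows, $t$ columns, gap $2\ell^j$, depth $(2j+2)\ell^{j+1}$, and a universe of size $t^{2-o(1)}$. It has two boards, each with $O(t^{2-2^{-j}})$ nodes.
\end{lemma}

\begin{proof}
By induction on $j$, we construct a universe $P$ of size $t^{2-o(1)}$, boards $F(Q)$ for $Q\subseteq P$, and a board $J$, such that the following hold.
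\begin{enumerate}[(i)]
\item The boards $F(Q)$ have the same $O(t^{2-2^{-j}})$ nodes and the same levels, and depth at most $(2j+1)\ell^{j+1}$. In $F(Q)$, pairs in $Q$ have excess $0$, and pairs in $P\setminus Q$ have excess at least $2\ell^j$.
\item The board $J$ has depth $2j+2$ and $O(t^{2-2^{-j}})$ nodes and edges. A pair has excess $0$ in $J$ if and only if it is in $P$.
\end{enumerate}
The lemma follows by subdividing each edge of $J$ into $\ell^j$ edges and prolonging both boards.

For $j=0$, let $P$ consist of all pairs, and let $F(Q)$ be the bipartite graph with edge set $Q$. Let $J$ have a single middle node, adjacent to all inputs and outputs.

For $j\ge1$, let $M=\lfloor\sqrt t\rfloor$ and take $U$ as in~\eqref{eq:behrend}. Let $P^-$, $F^-$ and $J^-$ be the objects for $j-1$, with rows and columns named by the elements of $U$. Name $M^2$ of the rows and $M^2$ of the columns by the elements of $\mathbb Z_M^2$, and leave the others isolated. Define
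\[
P=\{(x,\;x+\ell(u,v)) : x\in\mathbb Z_M^2,\ (u,v)\in P^-\}.
\]
A pair in $P$ determines $x$, $u$ and $v$, so $|P|=M^2|P^-|=t^{2-o(1)}$.

Both boards are made of \emph{stages}. A stage with step $\sigma$ has an entry node and an exit node for each element of $\mathbb Z_M^2$. It also has an inner board $B_a$ for each $a\in\mathbb Z_M^2$, whose inputs and outputs are named by $U$. For all $u,v\in U$, a connecting path joins entry $x$ to input $u$ of $B_{x+(\sigma u,0)}$, and a connecting path joins output $v$ of $B_a$ to exit $a+(0,\sigma v)$. Thus, going from entry $x$ through input $u$ and output $v$ of an inner board leads to exit $x+\sigma(u,v)$.

The board $J$ is a single stage with step $\ell$. Its connecting paths are single edges, and its inner boards are copies of $J^-$. It has a descending path from $x$ to $y$ exactly when $y=x+\ell(u,v)$ for some $(u,v)\in P^-$, as required in (ii).

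The board $F(Q)$ consists of $\ell$ stages with step $1$, where the exits of each stage are the entries of the next. Its connecting paths have length $\ell^j$. In stage $i$, the inner board $B_a$ is $F^-(Q_{i,a})$, where
\[
Q_{i,a}=\{(u,v)\in P^- : (x,\,x+\ell(u,v))\in Q\ \text{ for } x=a-(u,0)-(i-1)(u,v)\}.
\]
The depth is at most $\ell(2\ell^j+(2j-1)\ell^j)=(2j+1)\ell^{j+1}$.

Consider a pair $(x,x+\ell(u,v))\in P$, and the route from $x$ that uses input $u$ and output $v$ in every stage. In stage $i$ it visits $B_a$ with $a=x+(i-1)(u,v)+(u,0)$. For this $a$, we have $(u,v)\in Q_{i,a}$ if and only if the pair is in $Q$. So pairs in $Q$ have excess $0$.

Suppose that the pair is not in $Q$ and has excess less than $2\ell^j$. A shortest path between its nodes makes fewer than $\ell^j$ upward steps, so it climbs no connecting path. It therefore crosses each stage $i$ once, from an input $u_i$ to an output $v_i$ of one inner board. Then $\sum_i(u_i,v_i)=\ell(u,v)$ in $\mathbb Z_M^2$, and~\eqref{eq:behrend} gives $(u_i,v_i)=(u,v)$ for all $i$. By induction, each of the $\ell$ crossings has excess at least $2\ell^{j-1}$, a contradiction.

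Finally, since $|U|\le\sqrt t$, the number of nodes of $F(Q)$ is
\[
O\big(t\cdot(|U|^{2-2^{1-j}}+|U|)\big)=O(t^{2-2^{-j}}).
\]
The same calculation bounds the numbers of nodes and edges of $J$.
\end{proof}

When extra centers are allowed, we will need many more rows than columns.

\begin{lemma}\label{lem:stack}
Suppose that a switch has rows $X$, columns $Y$, universe $P$, depth $h$, constant gap $z$, and $q$ boards of at most $s$ nodes each. For every integer $I\ge1$ there is a switch with $I|X|$ rows, columns $Y$, a universe of size $I|P|$, depth $h+z$, gap $z$, and $q$ boards of $O(Is)$ nodes each.
\end{lemma}

\begin{proof}
The rows are $[I]\times X$, and a subset of the new universe is a sequence $Q_1,\ldots,Q_I\subseteq P$. To form the $r$-th board, take disjoint boards $F_r(Q_1),\ldots,F_r(Q_I)$. For each $y\in Y$, join their $I$ outputs named $y$ to one new output by paths of length $z$. A path of excess less than $z$ climbs none of these paths, so it visits only the board in which it starts.
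\end{proof}

For gap $4$ there is a better construction, based on the incidences of points and lines. The incidence graph is too dense to subdivide, so we check incidence one bit at a time.

\begin{lemma}\label{lem:plane}
For every $t\ge4$ there is a switch with at most $t$ rows and at most $t$ columns, gap $4$, depth $6$, and a universe of size $\Omega(t^{3/2})$. It has $O(\log t)$ boards, each with $O(t)$ nodes.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a field of characteristic $2$ with $t/4<|\mathbb F|^2\le t$, and write $a[i]$ for the $i$-th coordinate of $a\in\mathbb F$ in a fixed basis over $\mathbb F_2$. Let $X=Y=\mathbb F^2$, and let $P$ consist of the $|\mathbb F|^3$ pairs $((x_1,x_2),(y_1,y_2))$ with $x_2+y_2=x_1y_1$.

Two distinct rows share at most one column, so the bipartite graph $P$ has no $4$-cycle. Hence, in the bipartite graph with edge set $Q$, every pair in $P\setminus Q$ is at distance at least $5$. This graph, prolonged to depth $6$, is the first board.

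For each coordinate $i$, take a board of depth $3$ whose two middle levels are copies of $\mathbb F\times\mathbb F_2$. Join row $(x_1,x_2)$ to $(x_1,x_2[i])$ in level $1$, and column $(y_1,y_2)$ to $(y_1,y_2[i])$ in level $2$. Join $(x_1,\alpha)$ in level $1$ to $(y_1,\beta)$ in level $2$ if $\alpha+\beta=(x_1y_1)[i]$. This board has $O(t)$ edges. A pair has excess $0$ in it exactly when it satisfies coordinate $i$ of the equation defining $P$. Subdividing each edge into two gives depth $6$ and makes every nonzero excess at least $4$.
\end{proof}

\section{Lower Bounds in the \cgst Model}\label{sec:lower}

We first show how to turn a covering problem built from boards into a $k$-center instance. We then give such a covering problem for $\rho=1$, extend it to general $\rho$, and calculate the resulting exponents. Throughout, the depth $h\ge1$ and the gap $z\ge2$ are constants, and $R=h+3z$.

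\subsection{The Lower Bound Graph}\label{sec:graph}

A \emph{system} consists of a set of \emph{candidates}, which are the intended locations of centers, and a collection of \emph{tests}. Each test has its own \emph{clients} and its own disjoint boards of depth $h$. It has \emph{top links}, each between a candidate and an input of one of its boards. It also has \emph{bottom links}, each between an output of one of its boards and one of its clients. Every client has at least one bottom link.

A candidate \emph{serves} a client if they are linked to an input and an output of the same board, and this pair has excess $0$. It \emph{nearly serves} the client if there is such a pair with excess less than $z$.

A \emph{wire} is a board that consists of a single path with one node in each level. Each candidate and each test belongs to one of $m$ players. We require that all top links of a board come from candidates of one player. If this player is not the owner of the test, the board must be a wire, and we call it a \emph{crossing} wire.

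The graph $G$ of the system has a node for each candidate, and the following parts.
\begin{itemize}
\item \textbf{Copies of the tests.} Take $b+1$ copies of each test, which share only the candidates. Replace each link by a path of length $z$. Attach to each client a pendant path of length $z$, whose far end is the client's \emph{tip}. Each copy is layered, with the candidates at level $0$, the inputs at level $z$, the outputs at level $R-2z$, the clients at level $R-z$, and the tips at level $R$.
\item \textbf{Owners.} In a crossing wire, the input and the paths of the top links belong to the owner of the linked candidates. All other nodes of a copy, apart from the candidates, belong to the owner of the test.
\item \textbf{Hubs.} Each player has a \emph{hub} node, joined to each of its candidates by a path of length $z$. Each node at levels $1,\ldots,R-2z$ of a copy is joined to the hub of its owner by a path of length $R-z$, called a \emph{spoke}. These paths belong to the owner of the hub.
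\end{itemize}
We may also attach leaves to a hub in order to reach exactly $n$ nodes. The only edges between nodes of different players are the first edges of the crossing wires.

The spokes allow any candidate of a player to cover that player's auxiliary nodes, but they are too long to help with the tips. The copies make it useless to put a center inside a test.

\begin{lemma}\label{lem:graph}
The graph $G$ has the following properties.
\begin{enumerate}[(a)]
\item If some $k$ candidates, including one of each player, serve all clients, then $\opt\le R$.
\item If some set of at most $b$ nodes has cost less than $R+z$, then some set of at most $b$ candidates nearly serves all clients.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the $k$ candidates as centers. Each hub is within distance $z$ of a center. So all candidates, leaves, paths at the hubs, and nodes at levels $1,\ldots,R-2z$ are within distance $R$ of a center. Each remaining node is within distance $z$ of a client, and each client is within distance $R-z$ of a center that serves it.

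For (b), first observe that distinct candidates are at distance at least $2z$. Indeed, a shortest path between them either contains a spoke, of length $R-z\ge2z$, or begins and ends with two different paths of length $z$. Let $S$ be the given set, and let $Z$ be the set of candidates at distance less than $z$ from $S$. By the observation, $|Z|\le|S|\le b$.

Fix a test and one of its clients. The \emph{interior} of a copy consists of its nodes at positive levels and the inner nodes of their spokes. The $b+1$ copies have disjoint interiors, so one of these interiors contains no node of $S$. Take a shortest path from $S$ to the client's tip in this copy. Its length is less than $R+z$. Let $v$ be the last node on the path that is outside the interior. Then $v$ is a hub or a candidate. After $v$, the path cannot enter a spoke from the copy, since it would then reach a hub.

If $v$ is a hub, the path follows a spoke to a node at level at most $R-2z$, and then needs at least $2z$ more edges. Its length is at least $(R-z)+2z=R+z$, which is impossible.

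So $v$ is a candidate, and the rest of the path lies in the copy and has length at least $R$. It follows that $\dist(v,S)<z$, that is, $v\in Z$. The rest of the path makes fewer than $z/2$ upward steps, so it climbs no link. It therefore consists of a top link, a path in one board, a bottom link, and the pendant path. The path in the board has length less than $h+z$, so $v$ nearly serves the client.
\end{proof}

In the next two subsections we fix a switch of depth $h$ and gap $z$, with rows $X$, columns $Y$, universe $P$ and boards $F_1,\ldots,F_q$. We assume that it is \emph{$N$-bounded}, meaning that
\[
|X|\le N,\qquad |Y|^C\le N,\qquad q=O(\log N),\qquad\text{and each board has $O(N)$ nodes.}
\]
Player $p$ holds a set $Q_p\subseteq P$.

Both reductions use the following version of the bit gadget of~\cite{ACKP21}. Suppose that a group of candidates is indexed by $Y$, and that the clients of a test are the tuples in $Y^C$. View the elements of $Y$ as strings of $O(\log N)$ bits. The \emph{exclusion wires} of the group consist of one wire for each choice of bit positions $s_1,\ldots,s_C$ and bits $\alpha_1,\ldots,\alpha_C$. This wire is linked to every candidate $y$ with $y[s_i]=\alpha_i$ for all $i$, and to every client $(y_1,\ldots,y_C)$ with $y_i[s_i]\ne\alpha_i$ for all $i$.

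There are $O(\log^CN)$ exclusion wires. If $y\notin\{y_1,\ldots,y_C\}$, then $y$ serves the client $(y_1,\ldots,y_C)$ through one of them. Otherwise, none of them is linked to both.

\subsection{A Reduction for $k$ Centers}\label{sec:two}

Let $\rho=1$, so that $C=1$ and $b=k$. There are two players, Alice and Bob. Alice's center names a row, and Bob's center names a column. In each test, one center serves all clients but one. The other center can serve the remaining client in all these tests only if the named pair is in both sets.

\begin{lemma}\label{lem:two}
Let $\rho=1$, $k\ge2$ and $m=2$. There is a system with the following properties.
\begin{enumerate}[(a)]
\item If all sets $Q_p$ have a common pair, then some $k$ candidates, including one of each player, serve all clients.
\item If some set of at most $b$ candidates nearly serves all clients, then two of the sets $Q_p$ intersect.
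\item The total number of candidates, clients, links and nodes of boards is $N\poly(k,\log N)$. There are $\poly(k,\log N)$ wires, and every player other than the first shares a crossing wire with the first.
\item The set $Q_p$ affects only edges of boards that are not wires and lie in tests of player $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
The candidates form $k$ groups. Alice has a group indexed by $X$, and Bob has a group indexed by $Y$. The other $k-2$ groups are single candidates of Alice. For each group, its owner has a test with one client and one wire, which is linked to the client and to all candidates of the group.

For each $r\in[q]$, Alice has a test with clients $Y$. It contains the exclusion wires of Bob's group and the board $F_r(Q_1)$. Input $x$ of this board is linked to her candidate $x$, and output $y$ is linked to client $y$. Bob has the symmetric test. Its clients are $X$, and it contains the exclusion wires of Alice's group and the board $F_r(Q_2)$ turned upside down. Properties (c) and (d) are immediate.

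For (a), let $(x,y)\in Q_1\cap Q_2$, and choose $x$, $y$ and the $k-2$ single candidates. They serve the clients of the one-client tests. In each of Alice's other tests, Bob's candidate serves all clients except $y$, and Alice's candidate serves $y$. The same holds for Bob's tests with the roles reversed.

For (b), the one-client tests force the set to contain exactly one candidate from each group. Let $x$ and $y$ be those from the first two groups. In Alice's $r$-th test, only $x$ can nearly serve client $y$. So $(x,y)$ has excess less than $z$ in $F_r(Q_1)$ for every $r$, which means that $(x,y)\in Q_1$. Likewise, $(x,y)\in Q_2$.
\end{proof}

\subsection{Extending the Reduction to $\rho k$ Centers}\label{sec:multi}

With extra centers, a group can name a list of values instead of a single value. We deal with this as follows. Most of the $k$ groups name columns, so one of them has a list of length at most $C$. We index the clients by $C$-tuples of columns, and then this list leaves one client unserved. A small fraction of the groups name rows, so one of them has a list of constant length. Finally, each player has one group of its own, whose list may be long. We include enough tests that in one of them the player can use only rows from the short list. Moreover, in that test each pair of a listed row and a listed column is checked by a board that rejects it, if there is one.

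\begin{lemma}\label{lem:multi}
For every constant $\rho>1$ there are constants $m$ and $k_0$ such that for every $k\ge k_0$ there is a system with $m$ players that has properties (a)--(d) of Lemma~\ref{lem:two}.
\end{lemma}

\begin{proof}
Define
\[
\eta=\frac12\Big(1-\frac{\rho}{C+1}\Big),\qquad \kappa=\lceil\rho/\eta\rceil,\qquad m=C\kappa+1,\qquad k_0=\lceil(m+2)/\eta\rceil .
\]
Note that $\eta>0$, because $\rho<C+1$.

\paragraph{The candidates.}
There are $k$ groups. Each player has a \emph{private group} indexed by $X$. The first player also owns $\lceil\eta k\rceil$ \emph{row groups} indexed by $X$, and $g=k-\lceil\eta k\rceil-m$ \emph{column groups} indexed by $Y$. Since $\eta k\ge m+2$, we have $g>(1-2\eta)k$. Therefore
\begin{equation}\label{eq:average}
(C+1)g>\rho k\ge b\qquad\text{and}\qquad \kappa\lceil\eta k\rceil\ge b.
\end{equation}

\paragraph{A family of maps.}
We need a family $\mathcal T$ of maps $\tau:X\to[q]^C\cup\{\bot\}$ with the following property. Let $A,A'\subseteq X$ be disjoint, with $|A|\le\kappa$ and $|A'|\le b$, and let $\varphi:A\to[q]^C$. Then some $\tau\in\mathcal T$ agrees with $\varphi$ on $A$ and equals $\bot$ on $A'$.

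Choose a random map by treating the rows independently. A row receives a uniform value in $[q]^C$ with probability $1/(b+1)$, and $\bot$ otherwise. This map suits a given triple $(A,A',\varphi)$ with probability at least
\[
\big((b+1)q^C\big)^{-\kappa}\Big(1-\frac1{b+1}\Big)^{b}\ge\frac13\big((b+1)q^C\big)^{-\kappa}.
\]
There are at most $(N+1)^{\kappa+b}q^{C\kappa}$ triples. Since $\kappa$ and $C$ are constants, a union bound shows that $\poly(k,\log N)$ independent maps suit all triples with positive probability. Fix such a family $\mathcal T$. It does not depend on the players' sets.

\paragraph{The tests.}
Player $p$ has a test for each column group $K$, each row group $K'$, and each $\tau\in\mathcal T$. Its clients are the tuples $(y_1,\ldots,y_C)\in Y^C$, and it has the following boards.
\begin{enumerate}
\item The exclusion wires of $K$.
\item One wire, linked to all clients and to the candidates $x$ of $K'$ with $\tau(x)=\bot$.
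\item For each $i\in[C]$ and $r\in[q]$, a copy $F_{i,r}$ of $F_r(Q_p)$. Its input $x$ is linked to candidate $x$ of the private group of $p$ if $\tau(x)\ne\bot$ and $\tau(x)_i=r$. Its output $y$ is linked to all clients with $y_i=y$.
\end{enumerate}
There are $\poly(k,\log N)$ tests. Each has $\poly(\log N)$ boards, and each board has $O(N)$ nodes and $O(|X|+|Y|^C)=O(N)$ links. The row and column groups belong to the first player and are linked only to wires. This gives (c) and (d).

\paragraph{Proof of (a).}
Let $(x,y)$ be in all the sets. Choose $y$ in every column group and $x$ in every other group. Consider a client $(y_1,\ldots,y_C)$ of the test $(p,K,K',\tau)$. If $y$ is not in the tuple, the candidate from $K$ serves the client. If $\tau(x)=\bot$, the candidate from $K'$ serves it. Otherwise, $y=y_i$ for some $i$, and the private candidate of $p$ is linked to the board $F_{i,r}$ with $r=\tau(x)_i$. It serves the client through this board, because $(x,y)\in Q_p$.

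\paragraph{Proof of (b).}
Let $Z$ be a set of at most $b$ candidates that nearly serves all clients. By~\eqref{eq:average}, some column group $K$ contains at most $C$ members of $Z$. Let $(y_1,\ldots,y_C)$ be a tuple that includes all their indices. Also by~\eqref{eq:average}, some row group $K'$ contains at most $\kappa$ members of $Z$. Let $A\subseteq X$ be the set of their indices. We claim that every set $Q_p$ meets $A\times\{y_1,\ldots,y_C\}$.

Suppose that $Q_p$ does not. By the definition of a switch, for each $x\in A$ and $i\in[C]$ there is $r\in[q]$ such that $(x,y_i)$ has excess at least $z$ in $F_r(Q_p)$. Let $\varphi(x)_i$ be such an $r$. Let $A'$ be the set of rows outside $A$ that index members of $Z$ in the private group of $p$. Take $\tau\in\mathcal T$ that suits $(A,A',\varphi)$, and consider the client $(y_1,\ldots,y_C)$ of the test $(p,K,K',\tau)$. Only three groups are linked to this test, and we check their members of $Z$ in turn.
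\begin{itemize}
\item Those in $K$ have their indices in the tuple, so they share no wire with the client.
\item Those in $K'$ have their indices in $A$, where $\tau\ne\bot$, so they have no links in the test.
\item Those in the private group of $p$ with an index in $A'$ have no links in the test. One with an index $x\in A$ is linked only to the boards $F_{i,\varphi(x)_i}$ for $i\in[C]$. The only output of such a board that is linked to the client is $y_i$, and $(x,y_i)$ has excess at least $z$ in it.
\end{itemize}
So no member of $Z$ nearly serves the client. This contradiction proves the claim.

The set $A\times\{y_1,\ldots,y_C\}$ has at most $C\kappa<m$ pairs and does not depend on $p$. Hence two of the sets $Q_p$ share a pair.
\end{proof}

\subsection{The Resulting Exponents}\label{sec:exponents}

Let $k_0(1)=2$, and for $\rho>1$ let $k_0(\rho)$ be the constant from Lemma~\ref{lem:multi}.

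\begin{theorem}\label{thm:lower}
Fix $\rho\ge1$, and let $k_0(\rho)\le k\le n^{o(1)}$. Let the integers $R,z$ and the exponent $e$ be constants of one of the following forms:
\begin{enumerate}[(a)]
\item $z=2\ell^j$, $R\ge(2j+2)\ell^{j+1}+8\ell^j$ and $e=1+1/\max\{2^jC,2^{j+1}-1\}$, for integers $j\ge0$, $\ell\ge1$;
\item $z=4$, $R\ge18$ and $e=3/2$, provided that $\rho<2$.
\end{enumerate}
Suppose that on graphs with $\opt\le R$, a \cgst algorithm finds at most $\rho k$ centers of cost less than $R+z$ with probability at least $2/3$. Then it needs $n^{e-o(1)}$ rounds, even on graphs of diameter $O(R)$.
\end{theorem}

\begin{proof}
We first show that for every large $N$ there is an $N$-bounded switch with gap $z$, depth $h=R-3z$, and $|P|\ge N^{e-o(1)}$. Since boards can be prolonged, a smaller depth is enough. In case (b) we have $C=1$, and we use Lemma~\ref{lem:plane} with $t=N$. In case (a), set
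\[
\mu=\max\{C,\,2-2^{-j}\},\qquad t=\lfloor N^{1/\mu}\rfloor,\qquad I=\lfloor N/t^{2-2^{-j}}\rfloor\ge1,
\]
and apply Lemma~\ref{lem:stack} to the switch of Lemma~\ref{lem:switch}. There are $It\le N$ rows and $t$ columns, where $t^C\le N$. Each board has $O(N)$ nodes and depth $(2j+2)\ell^{j+1}+z\le R-3z$. The universe has size
\[
I\cdot t^{2-o(1)}=N^{1-o(1)}\,t^{2^{-j}}=N^{1+1/(2^j\mu)-o(1)}=N^{e-o(1)}.
\]

Given an instance of promise disjointness over $P$, form the system of Lemma~\ref{lem:two} or Lemma~\ref{lem:multi} and its graph $G$. The graph has $N\poly(k,\log N)$ nodes, and $k\le n^{o(1)}$. So we can choose $N=n^{1-o(1)}$ and add leaves to obtain exactly $n$ nodes. There are $\poly(k,\log N)=n^{o(1)}$ edges between nodes of different players. Every node is within distance $O(R)$ of a hub, and the crossing wires put every hub within distance $O(R)$ of the first. Hence the diameter is $O(R)$.

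Suppose that the algorithm takes $T$ rounds. By property (d), each player knows all edges at its own nodes. The players simulate $T$ rounds by writing on the blackboard the messages that pass between nodes of different players. They then simulate $R+z-1$ rounds of flooding from the chosen centers. Each player announces how many centers it has, and whether all its nodes were reached. They answer that the sets intersect if there are at most $b$ centers and every node was reached.

If the sets have a common pair, then $\opt\le R$ by property (a) and Lemma~\ref{lem:graph}(a), and the answer is correct with probability at least $2/3$. If the sets are pairwise disjoint, then by property (b) and Lemma~\ref{lem:graph}(b), no set of at most $b$ nodes has cost less than $R+z$. In this case the answer is always correct.

The protocol uses $(T+O(1))\,n^{o(1)}$ bits, while $\Omega(|P|)=n^{e-o(1)}$ bits are necessary. Therefore $T\ge n^{e-o(1)}$.
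\end{proof}

It remains to match the two sets of bounds.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The factor $k$ in Theorem~\ref{thm:upper} is $n^{o(1)}$. Theorem~\ref{thm:lower} applies to $(\rho,f)$-solutions whenever $f(R)<z$, and we always use its smallest allowed value of $R$. Note that $\max\{2^jC,2^{j+1}-1\}$ equals $2^{j+1}-1$ if $C=1$, and $2^jC$ if $C\ge2$.

For the first row of the table, use Theorem~\ref{thm:upper}(a) with $j=0$. The lower bound is Theorem~\ref{thm:lower}(a) with $j=0$ and $\ell=1$, where $R=10$ and $z=2$.

For the second and third rows, take $j=1$. The upper bound is Theorem~\ref{thm:upper}(a), except that the exponent $4/3$ comes from part (b). The lower bound is Theorem~\ref{thm:lower}(a) with $2\ell$ larger than the error, except that the exponent $3/2$ comes from part (b).

For the last row, the choice of $j$ gives $1-1/j\le\theta<j/(j+1)$. By the first inequality, $f(d)\ge10^jd^{1-1/j}$ for all $d\ge1$. So we can use Theorem~\ref{thm:upper}(b) if $C=1$, and part (a) if $C\ge2$. By the second inequality, $f(R)=O(\ell^{(j+1)\theta})$ is less than $z=2\ell^j$ for a large enough constant $\ell$, and Theorem~\ref{thm:lower}(a) applies.
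\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
Let $k=k_0(\rho)$. If $\opt\le r$, a $\rho$-approximate distance-$r$ dominating set has at most $\rho k$ nodes and cost at most $r$. Apply Theorem~\ref{thm:lower}(a) with $j=0$, $\ell=1$ and $R=r$.
\end{proof}

\paragraph{The range of $k$.}
We do not determine the complexity when $k$ is polynomial in $n$, or when $\rho>1$ and $2\le k<k_0(\rho)$. Some lower limit on $k$ in terms of $\rho$ is unavoidable for reductions of this kind, for the following reason.

Let $k$ and $m$ be constants, and suppose that the nodes are partitioned among $m$ players, with $s\ge1$ edges between the parts. Each player can publish its cut edges and the distances, within its part, from their endpoints to all its nodes. This takes $O(ns\log n)$ bits. Afterwards a player knows every distance except those between two nodes of the same other player.

For each set $\Pi$ of at most $k$ players, each player in $\Pi$ publishes the best $k$ centers from the parts of $\Pi$ for covering its own part and all parts outside $\Pi$, together with their radius. If $\Pi$ is the set of players who own the optimal centers, all these radii are at most $\opt$. So the players find at most $k\cdot\min\{k,m\}$ centers of cost at most $\opt$ using $O(ns\log n)$ bits. Hence a simulation across a fixed cut cannot give a superlinear bound when $\rho\ge\min\{k,m\}$.

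\end{document}
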